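# Retraining Gain under Silent Model Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model is usually left alone until a drift detector fires. The feature-sensitive detector of Panda et al. compares the risk of a model under all $2^d$ ways of masking its inputs. We ask what its silence means: if none of these risks has moved, how much can retraining still gain? For logistic regression with bounded scores, we determine the worst case uniformly in the number of features. Suppose the feature contributions lie within mean-square distance $\sigma^2$ of a subspace whose leverage scores are at most $\delta$. With no feature-sensitive drift, the largest gain is $\Theta(\sigma^2)+e^{-\Theta(1/\delta)}$. If the masked risks may move by $\eta$, then above this floor the second term becomes $\eta\log^2(1/\eta)\,e^{\Theta(\delta\log^2(1/\eta))}$, up to constant factors. We also show that on exactly redundant features, silence forces the distribution of absolute scores to stay within Wasserstein distance $O(\delta)$, which is optimal. The main tool is a dimension-free Markov inequality that extends the Coppersmith–Rivlin growth rate from equally spaced points to the subset sums of an arbitrary tight frame.

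## 1 Introduction

Retraining a deployed model is costly, so it is commonly triggered by a drift detector. A detector that watches only the current risk can miss a useful update, because the risk may stay fixed while a better model becomes available. A detector that watches the input distribution has the opposite weakness, since it reacts to harmless shifts.

TRIPODD, the method of Panda et al. [1], lies between these two. It sets subsets of the input features to zero and tests whether any feature's marginal effect on the risk has changed. The model is retrained only when some feature is flagged. The guarantee in [1] is that such a change is eventually detected. It does not say what is lost when there is no change to detect.

For a linear model, masking a feature is the same as zeroing its weight. The detector therefore samples the risk landscape at the vertices of a box in weight space. This suggests our question: *do the masked risks determine the gain from retraining?*

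The answer depends on how redundant the features are. With one feature there are two masks, and a silent drift can hide a constant gain. When each feature can be rebuilt from many others, the hidden gain is exponentially small, whatever the dimension of the data. Table 1 compares this with what existing tools give.

*Table 1. Error in inferring the risk gradient from masked risks, for exactly redundant features with leverage $\delta$.*

| Tool | Covariates | Error |
|---|---|---|
| Second-order dropout expansion [5] | Any subspace | $O(\delta)$ |
| Equally spaced sampling [7–9] | Copies of one feature | $e^{-\Omega(1/\delta)}$ |
| This paper | Any subspace, any dimension | $e^{-\Theta(1/\delta)}$ |

Our contributions are as follows.

- We give matching upper and lower bounds on the retraining gain in terms of masked drift, leverage and residual noise (Theorem 4.2).
- We show that redundancy also limits how far the covariates can move without being flagged, and we find the optimal order (Theorem 4.3).
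- We prove a Markov inequality for polynomials observed only at masks. It does not depend on the dimension, and both its range of degrees and its exponent have optimal order (Theorem 4.1).

## 2 Related Work

**Drift Detection and Retraining:** Besides [1], Singh et al. [2] give tests that attribute a loss of performance to features. These tests explain an observed change. The discrepancy of Mohri and Muñoz Medina [3] does bound the gain from retraining, but it is a supremum over the whole model class. Brock and Nagler [4] separate changes in the risk surface from movement of its minimizer. We ask what follows from masked evaluations of one fixed model.

**Masking and Dropout:** Averaging over independent masks gives Owen's multilinear extension [6]. Wager, Wang and Liang [5] describe its second-order deviation from the risk as a regularizer. Treating that deviation as an error gives the first row of Table 1. We correct for it to all orders.

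**Polynomials Bounded on Grids:** Ehlich and Zeller [7] and Coppersmith and Rivlin [8] studied univariate polynomials of degree $r\le K$ that are bounded at $K+1$ equally spaced points. The largest growth between the points is $e^{\Theta(r^2/K)}$, up to constant factors. Platte, Trefethen and Kuijlaars [9] derived the resulting instability for analytic functions. Becker et al. [10] proved dimension-free discretization inequalities on product sets. Their bounds allow much higher total degree than ours, with constants exponential in that degree. Dimension-free Markov inequalities are known when the polynomial is bounded on a whole symmetric convex body [11].

Our sampling sets are subset sums of frames, which need not have any product or lattice structure. We know of no earlier inequality of this kind for them.

## 3 Background and Preliminaries

**Notations.** We write $1_S$ for the indicator of $S\subseteq[d]$, $\mathbf 1=1_{[d]}$, and $\circ$ for the coordinatewise product. A *direction* is a vector $u\in\mathbb C^d$ with $\|u\|_\infty\le1$, and $\partial_u=\sum_k u_k\partial_k$. The norm $\|\mu\|$ of a signed measure is its total variation.

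The model has weights $w$, labels $y=\pm1$ and loss $\ell(y\langle w,x\rangle)$, where $\ell(t)=\log(1+e^{-t})$. Let $z=y\,(w\circ x)$ be the vector of feature contributions. Let $p$ and $q$ be its laws before and after the shift.

We assume $\|z\|_1\le B$ for a fixed $B\ge1$. Up to a factor of two, this says that all masked scores are bounded, in line with the bounded losses assumed in [1]. Positive constants $c,C$ depend only on $B$ and may change between occurrences.

The risk of the weights $v\circ w$, and its drift, are
$$R_p(v)=\mathbb E_p\,\ell(\langle v,z\rangle),\qquad \Gamma(v)=R_q(v)-R_p(v).$$
Thus $R_p(1_S)$ is the subset-specific risk of [1]. An instance is *trained* if $\mathbf 1$ minimizes $R_p$.

**Definition 3.1 (Masked Drift).** The masked drift is $\max_S|\Gamma(1_S)|$. A shift is *silent* if this is zero.

The population statistic in [1] is built from $d^k=\max_S|\Gamma(1_{S\cup\{k\}})-\Gamma(1_S)|$. Since $\Gamma(0)=0$, the masked drift lies between $\frac12\max_kd^k$ and $\sum_kd^k$. A shift is therefore silent exactly when there is no feature-sensitive model drift.

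**Definition 3.2 (Retraining Gain).** The gain is $R_q(\mathbf 1)-\min_{v\in[0,2]^d}R_q(v)$.

Each weight may move by up to its own magnitude. For a trained instance, convexity gives
$$R_q(\mathbf 1)-R_q(v)\le\|v-\mathbf 1\|_\infty\,\|\nabla\Gamma(\mathbf 1)\|_1\qquad(v\in\mathbb R^d).\tag{1}$$
We bound the gradient, so our upper bounds also cover larger moves.

**Definition 3.3 (Redundancy).** An instance is $(\delta,\sigma)$-redundant if some orthogonal projection $P$ satisfies
$$\max_kP_{kk}\le\delta,\qquad \mathbb E\|z-Pz\|_2^2\le\sigma^2\quad\text{under both }p\text{ and }q.$$

The numbers $P_{kk}$ are the leverage scores. For example, $K$ equally weighted copies of every feature give $\delta=1/K$ and $\sigma=0$. Every instance satisfies the definition for some $\sigma$, because $P=0$ is allowed.

Let $G(\eta,\delta,\sigma)$ be the supremum of the gain over all $d$ and all trained, $(\delta,\sigma)$-redundant instances with masked drift at most $\eta$.

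## 4 From Masks to Gradients: Methodology

### 4.1 Polynomial Framework

We first treat polynomial drifts. Throughout, $A=2\cdot10^4$.

**Theorem 4.1 (Markov Inequality for Masks).** *Let $P$ be an orthogonal projection on $\mathbb R^d$ with $\max_kP_{kk}\le\delta$. Let $Q$ be a polynomial of degree at most $r$, where $1\le r\le1/(A\delta)$, and suppose that $Q(v)=Q(Pv)$ for all $v$. Then for all $S$ and all directions $u_1,\dots,u_j$,*
$$|\partial_{u_1}\cdots\partial_{u_j}Q(1_S)|\le\min\{24r^2,1/\delta\}^j\;e^{1+A\delta r^2}\,\max_T|Q(1_T)|.$$

Product grids are a special case. Let $g$ have degree $r\le K/A$ and satisfy $|g|\le1$ on $\{0,1/K,\dots,1\}^m$. Replace each variable by the mean of $K$ new variables, apply the theorem, and expand around the nearest grid point. This gives $|g|\le e^{2+Ar^2/K}$ on $[0,1]^m$, for every $m$.

### 4.2 Methodology

The masked values determine the multilinear extension of $Q$. Its derivatives differ from those of $Q$ through diagonal terms $\sum_kc_k\partial_k^iQ$ with $i\ge2$. A binary mask cannot measure such terms directly.

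Redundancy gives $\partial_kQ=\sum_lP_{kl}\partial_lQ$. Grothendieck's inequality then turns each diagonal term into an average of ordinary directional derivatives, with a factor $(2\delta)^{i-1}$ and no dependence on $d$. Derivatives of $Q$ satisfy the same relation. We obtain a closed system of inequalities for derivatives of all orders, which is a contraction in a suitable complex norm.

### 4.3 Guarantees of Masked Risks

We now state the consequences for drift. All proofs are in the Appendix.

**Theorem 4.2 (Retraining Gain).** *There are constants $c_0,c,C>0$, depending only on $B$, such that the following hold for $0<\delta\le1$ and $0\le\sigma\le1$.*

*(a) If $0\le\eta\le e^{-c_0/\delta}$, then*
$$c\big(\sigma^2+e^{-C/\delta}\big)\le G(\eta,\delta,\sigma)\le C\big(\sigma^2+e^{-c/\delta}\big).$$

*(b) If $e^{-c_0/\delta}\le\eta\le1/e$ and $\lambda=\log(1/\eta)$, then*
$$c\big(\sigma^2+\eta\lambda^2e^{c\delta\lambda^2}\big)\le G(\eta,\delta,\sigma)\le C\big(\sigma^2+\eta\lambda^2e^{C\delta\lambda^2}\big).$$

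*The upper bounds also hold for $\max_S\|\nabla\Gamma(1_S)\|_1$, whether or not the instance is trained.*

One motivation in [1] is to ignore benign covariate shifts. The next theorem limits how far this is possible. The quantity $|\langle u,z\rangle|=|\langle u\circ w,x\rangle|$ in its statement does not involve the label.

**Theorem 4.3 (Covariate Shift).** *For a silent, $(\delta,0)$-redundant instance and every $u\in[-1,1]^d$, the laws of $|\langle u,z\rangle|$ under $p$ and $q$ are within Wasserstein-1 distance $C\delta$. The order $\delta$ is optimal.*

## 5 Constructions and Results

The lower bounds come from the following constructions. Both instances have $w=\mathbf 1$ and $\|z\|_1\le1$.

### 5.1 Silent Drift

**Proposition 5.1 (One Repeated Feature).** *For every $K\ge1$, there is a trained, silent, $(1/K,0)$-redundant instance with $d=K$ and gain at least $e^{-CK}$. There is also one in which the law of $|\langle\mathbf 1,z\rangle|$ moves by at least $1/(4K+4)$ in Wasserstein-1 distance.*

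### 5.2 Nearly Silent Drift

We use an endpoint version of the Coppersmith–Rivlin lower bound [8].

**Proposition 5.2 (Extremal Polynomial).** *Let $1\le n\le d$ and $j=\lfloor n^2/(10d)\rfloor$. There is an even polynomial $U$ of degree $2n-2$, whose absolute coefficients sum to at most $16^n$, such that*
$$0\le(1-a^2)U(a)\le1\quad(a=0,1/d,\dots,1),\qquad U(1)\ge n^22^{j-1}.$$

Take $a$ to be the mean of $v$, so that $\delta=1/d$. The polynomial $(1-a^2)U(a)$ shows that the factor $r^2e^{\Theta(\delta r^2)}$ for first derivatives in Theorem 4.1 is necessary. The polynomial $\prod_{i=0}^d(a-i/d)$ shows that no such inequality holds in degree $1/\delta+1$.

A large gradient gives a comparably large gain only along a direction of small curvature. Two nearly equal features supply such a direction.

**Proposition 5.3 (Two Repeated Features).** *There is an absolute constant $A_2\ge2$ with the following property. Let $d=2K$, $3\le n\le d$, $j=\lfloor n^2/(10d)\rfloor$ and $0<\varepsilon\le A_2^{-2n}/4$. Then some trained, $(1/K,0)$-redundant instance has masked drift at most $5\varepsilon^2$ and gain at least $\varepsilon^2n^22^{j-1}$.*

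## 6 Discussion and Analysis

**Effect of Model Class.** Theorem 4.1 also applies to networks with analytic activations.

**Corollary 6.1.** *Let $h(x)=H(Wx)$, and let $\Gamma(v)$ be the change in expected loss of $x\mapsto h(v\circ x)$. Suppose that, for every example, the loss as a function of $v$ extends holomorphically with modulus at most $1$ to the complex $\ell_\infty$-neighbourhood of $[0,1]^d$ of radius $\gamma\le1$. Suppose also that all vectors $W_i\circ x$, with $W_i$ a row of $W$, lie in one subspace with leverage scores at most $\delta$. If $\max_S|\Gamma(1_S)-\Gamma(0)|\le\eta$, then $\|\nabla\Gamma(\mathbf 1)\|_1$ obeys the upper bounds of Theorem 4.2 with $\sigma=0$ and constants depending only on $\gamma$.*

Without convexity, this controls only the first-order benefit of rescaling the input features.

**Effect of Window Size.** Suppose each window has $n$ independent samples, independent of the model. By Hoeffding's inequality and a union bound, as in [1], the masked drift exceeds its empirical value by at most $C\sqrt{(d+\log(1/\alpha))/n}$ with probability $1-\alpha$. For known $\delta$ and $\sigma$, Theorem 4.2 turns this into an upper confidence bound on the gain.

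**Effect of Redundancy.** Since $\operatorname{rank}P\le\delta d$, small leverage requires many more features than latent dimensions. For a table with a few unrelated columns, the relevant conclusion is the negative one: silence can hide a gain of constant order. Our constants are not optimized, and we report no experiments.

## 7 Conclusions

For logistic regression, the absence of feature-sensitive model drift rules out a retraining gain beyond $O(\sigma^2)+e^{-\Omega(1/\delta)}$, and neither term can be removed. The redundancy behind this guarantee also makes the detector respond to covariate shifts, whether or not they are harmful. The exact constants in the exponents remain open, as does the corresponding law for nonsmooth losses.

## 8 Appendix

We use standard facts on Chebyshev series and Jackson's theorem [13]. We also use the following form of Grothendieck's inequality, whose real constant is less than $2$ [12].

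**(G)** If $M_{kl}=\langle a_k,b_l\rangle$ for real vectors of norm at most $\sqrt\delta$, then $M_{kl}=2\delta\,\mathbb E[\xi_k\xi'_l]$ for some random pair $\xi,\xi'\in\{\pm1\}^d$.

### 8.1 Polynomials on Products of Ellipses

Let $J(\zeta)=\frac12+\frac14(\zeta+\zeta^{-1})$ and $E_s=J(\{1\le|\zeta|\le e^s\})$. This is a filled ellipse around $E_0=[0,1]$. Write $\|F\|_s=\max_{E_s^d}|F|$. Part (i) below is the classical Bernstein–Walsh inequality for product sets.

**Lemma 8.1.** *If $F$ has degree at most $r\ge1$, then*

*(i) $\|F\|_{s'}\le e^{r(s'-s)}\|F\|_s$ for $s'>s\ge0$;*

*(ii) $\|\partial_uF\|_s\le(6r/s)\|F\|_s$ for $s>0$ and every direction $u$.*

*Proof.* (i) By the maximum principle, $\|F\|_{s'}$ is attained at some point $(J(e^{s'+i\theta_k}))_k$. The function $\zeta^{-r}F\big((J(\zeta e^{i\theta_k}))_k\big)$ is holomorphic on $|\zeta|\ge e^s$, including at infinity. Apply the maximum principle to it.

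(ii) The support function of $E_s$ about its centre is $\frac12(\cosh^2s-\sin^2\theta)^{1/2}$. Its derivative in $s$ is at least $s/2$. Hence $E_{s+1/r}$ contains the $s/(2r)$-neighbourhood of $E_s$. Cauchy's estimate and (i) give the factor $2er/s$. ∎

### 8.2 Proof of Theorem 4.1

We prove a statement for polynomials that need not satisfy $Q(v)=Q(Pv)$. Fix $1\le r\le1/(A\delta)$ and put
$$s=\max\{1/r,A\delta r\}\le1,\qquad\Lambda=24r/s.$$
Then $\Lambda\le24r^2$ and $8\delta\Lambda\le1/100$.

The multilinear extension of a polynomial $F$ is
$$\mathcal MF(\omega)=\Big[\prod_k\big(1+\omega_k(e^{\partial_k}-1)\big)F\Big](0).$$
Power series in derivatives act on polynomials as finite sums. The map $\mathcal M$ replaces each positive power of $v_k$ by $\omega_k$, so it preserves values at masks and does not raise the degree. For $\deg F\le r$, Lemma 8.1(i) gives
$$\max_S|F(1_S)|\le\|\mathcal MF\|_s\le e^{1+A\delta r^2}\max_S|F(1_S)|.\tag{2}$$

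Fix $\omega\in E_s^d$ and define
$$\tau_k(\zeta)=\frac{e^\zeta-1}{1+\omega_k(e^\zeta-1)}=\zeta+\sum_{i\ge2}\tau_{k,i}\zeta^i.$$
Since $|\omega_k|\le1.3$, we have $|\tau_k|\le1$ on $|\zeta|\le1/4$. Therefore $|\tau_{k,i}|\le4^i$. Differentiating the definition of $\mathcal M$ gives
$$(\partial_k\mathcal MF)(\omega)=\mathcal M[\tau_k(\partial_k)F](\omega).\tag{3}$$

Let $\alpha_k=\sum_lP_{kl}\partial_l$ and $\beta_k=\partial_k-\alpha_k$. Expanding $\tau_k(\partial_k)$ to first order in $\beta_k$ gives the operator
$$\Theta_k=\tau_k(\alpha_k)+\tau_k'(\alpha_k)\beta_k=\partial_k+\sum_{i\ge2}\tau_{k,i}\big(i\alpha_k^{i-1}\partial_k-(i-1)\alpha_k^i\big).\tag{4}$$

For $Q$ of degree at most $r$, let $\mathcal D_j$ be the set of its derivatives $\partial_{u_1}\cdots\partial_{u_j}Q$ along directions. Define
$$M_j=\sup_{F\in\mathcal D_j}\|\mathcal MF\|_s,\qquad \rho_j=\sup_{F\in\mathcal D_j,\ \omega\in E_s^d}\ \sum_k\big|\mathcal M[(\tau_k(\partial_k)-\Theta_k)F](\omega)\big|.$$
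Both vanish for $j>r$. Put $\rho=\max_{j\ge0}\rho_j\Lambda^{-j}$.

**Lemma 8.2.** *For all $j\ge0$, $M_j\le\Lambda^j(M_0+2\rho/\Lambda)$.*

*Proof.* We have $P_{kl}=\langle Pe_k,Pe_l\rangle$ and $\|Pe_k\|_2^2\le\delta$. By (G), $\alpha_k=2\delta\,\mathbb E[\xi_k\partial_{\xi'}]$. Taking independent copies of $(\xi,\xi')$, for every direction $u$ we get
$$\sum_ku_k\alpha_k^{i-1}\partial_k=(2\delta)^{i-1}\,\mathbb E\big[\partial_{u\circ\xi^{(1)}\circ\cdots\circ\xi^{(i-1)}}\,\partial_{\xi'^{(1)}}\cdots\partial_{\xi'^{(i-1)}}\big].$$
Applied to $F\in\mathcal D_j$, this operator produces a polynomial whose multilinear extension has norm at most $(2\delta)^{i-1}M_{j+i}$.

For $\sum_ku_k\alpha_k^i$, expand $i-2$ factors in the same way. What remains is
$$\sum_ku'_k\alpha_k^2=\sum_{l,m}\langle Pe_l,\,u'\circ Pe_m\rangle\,\partial_l\partial_m$$
for a direction $u'$, with the pairing taken bilinearly. Apply (G) separately to the real and imaginary parts of $u'$. This gives the bound $2(2\delta)^{i-1}M_{j+i}$.

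Now multiply (3) by $u_k$, sum over $k$, and insert (4). For fixed $\omega$, the vector $(u_k\tau_{k,i}/4^i)_k$ is a direction. Using Lemma 8.1(ii) on the left side of (3) and solving for $\mathcal M[\partial_uF](\omega)$, we obtain
$$M_{j+1}\le\frac\Lambda4M_j+\sum_{i\ge2}12\,i\,(8\delta)^{i-1}M_{j+i}+\rho_j.$$
Let $\overline M=\max_{j\ge1}M_j\Lambda^{-j}$. Since $\sum_{i\ge2}12\,i\,100^{1-i}<1/4$, dividing by $\Lambda^{j+1}$ gives
$$\overline M\le\tfrac14(M_0+\overline M)+\tfrac14\overline M+\rho/\Lambda.$$
Rearranging proves the lemma. ∎

If $Q(v)=Q(Pv)$, then $\beta_kQ=0$. The operator $\tau_k(\partial_k)-\Theta_k$ is a multiple of $\beta_k$, and all the operators commute. Thus $\rho=0$, and Theorem 4.1 follows from Lemma 8.2 and (2). ∎

### 8.3 Proof of the Upper Bounds in Theorem 4.2

**Approximating the loss.** Let $\mathcal E_t=4B(E_t-\frac12)$, an ellipse around $[-2B,2B]$. The loss $\ell$ is holomorphic on $|\operatorname{Im}\zeta|<\pi$. Choose $b=b(B)\in(0,1]$ so that $\mathcal E_{3b}$ lies in $|\operatorname{Im}\zeta|\le1$. Write $|g|_*=\max_{\mathcal E_{2b}}|g|$.

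Take an integer $r$ with $1/b\le r\le b/(A\delta)$, so that $s\le b$. Let $f$ be the degree-$r$ Chebyshev truncation of $\ell$ on $[-2B,2B]$. The $i$th Chebyshev coefficient of $\ell$ is $O(e^{-3bi})$, so $|f-\ell|\le Ce^{-br/2}$ on $\mathcal E_{5b/2}$. By Cauchy's estimate,
$$|f^{(i)}-\ell^{(i)}|_*\le Ce^{-br/2}\qquad(0\le i\le3).\tag{5}$$
Set $Q(v)=\int f(\langle v,z\rangle)\,d(q-p)(z)$. We will show that $\rho\le C\sigma^2$.

**Two bounds.** Let $g$ be a univariate polynomial of degree at most $r$. Rescaling Lemma 8.1(ii) gives
$$B|g'|_*\le(r/b)|g|_*.\tag{6}$$
For real $t$ and $z'$ with $|t|\le B$ and $\|z'\|_1\le B$, we also have
$$\big\|\mathcal M[g(t+\langle\cdot,z'\rangle)]\big\|_s\le C|g|_*.\tag{7}$$
To prove (7), expand $g$ in Chebyshev polynomials on $[-2B,2B]$. The $i$th coefficient is at most $2e^{-2bi}|g|_*$. The $i$th polynomial is bounded by $1$ at the masks, so its multilinear extension has norm at most $e^{si}\le e^{bi}$. Summing over $i$ gives (7).

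**The remainder.** Multiply $\tau_k(\partial_k)-\Theta_k$ by the $k$th factor in the definition of $\mathcal M$. Dropping the index $k$, the product is
$$e^{\alpha+\beta}-1-\big(1+\omega(e^{\alpha+\beta}-1)\big)\big(\tau(\alpha)+\tau'(\alpha)\beta\big).$$
This vanishes to second order at $\beta=0$. By Taylor's formula, it equals
$$\beta^2\int_0^1(1-\theta)\,e^{\alpha+\theta\beta}\,\big[1-\omega\tau(\alpha)-\omega\tau'(\alpha)(2+\theta\beta)\big]\,d\theta.\tag{8}$$

On a function $g(\langle v,z\rangle)$, the operators $\alpha_k$ and $\beta_k$ act as $(Pz)_kD$ and $(z-Pz)_kD$, where $D$ differentiates $g$. Since $|P_{kl}|\le\delta$, we have $|(Pz)_k|\le\delta B$ and $|(z-Pz)_k|\le2B$.

By (6), $\alpha_k$ has operator norm at most $\delta r/b\le1/A$ for $|\cdot|_*$. Hence $\tau_k(\alpha_k)$ and $\tau_k'(\alpha_k)$ have bounded norms. The factor $e^{\alpha_k+\theta\beta_k}$ translates $g$ by a real number between $(Pz)_k$ and $z_k$, whose modulus is at most $B$. The remaining factors of $\mathcal M$ are covered by (7), with $z'$ equal to $z$ with its $k$th entry zeroed. Thus (8) gives
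$$\big|\mathcal M[(\tau_k(\partial_k)-\Theta_k)\,g(\langle\cdot,z\rangle)](\omega)\big|\le C\,(z-Pz)_k^2\,\big(|g''|_*+|g'''|_*\big).$$

Each element of $\mathcal D_j$ is an integral of such functions with $g=f^{(j)}\prod_{i\le j}\langle u_i,z\rangle$. By (5) and (6),
$$|g''|_*+|g'''|_*\le C(r/b)^j\le C\Lambda^j.$$
Summing over $k$ and integrating against $p+q$ gives $\rho\le C\sigma^2$.

**Choosing the degree.** Lemma 8.2 with $j=1$, together with (2) and (5), now yields
$$\max_S\|\nabla\Gamma(1_S)\|_1\le Cr^2e^{A\delta r^2}\big(\eta+e^{-br/2}\big)+C\sigma^2.\tag{9}$$
Put $c_0=b^2/(18A)$. For $1\le\lambda\le c_0/\delta$, take $r=\lceil2\lambda/b\rceil\le3\lambda/b$. This choice is admissible, and
$$e^{-br/2}\le e^{-\lambda},\qquad A\delta r^2\le\frac{\delta\lambda^2}{2c_0}\le\frac\lambda2.\tag{10}$$
With (1), this proves the upper bound in (b).

For (a), take $\lambda=c_0/\delta$. The first term of (9) is then at most $C\lambda^2e^{-\lambda/2}\le Ce^{-\lambda/4}$. If $c_0/\delta<1$, the trivial bound $\|\nabla\Gamma\|_1\le2B$ suffices. ∎

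### 8.4 Realizing Polynomials as Drifts

Write $\ell(t)=-t/2+\phi(t)$, where $\phi(t)=\log(2\cosh(t/2))=\sum_j\phi_jt^j$ is even. The product formula
$$\cosh(t/2)=\prod_{i\ge0}\Big(1+\frac{t^2}{(2i+1)^2\pi^2}\Big)$$
gives $|\phi_j|=\frac2j\sum_{i\ge0}((2i+1)\pi)^{-j}$ for even $j\ge2$. Hence
$$5^{-j}\le|\phi_j|\le2\pi^{-j}\qquad(j\ge2\text{ even}).\tag{11}$$

Call a signed measure *balanced* if it has total mass zero and is invariant under negation. For such a measure $\mu$ on $[-1,1]$, put $f_\mu(a)=\int\ell(at)\,d\mu(t)$.

**Lemma 8.3.** *For every $A_1\ge2$ there is $A_2\ge2$ with the following property. Let $F$ be a real even polynomial of degree at most $r\ge1$, with $F(0)=0$ and absolute coefficient sum at most $A_1^r$. Then some balanced $\mu$ satisfies $\|\mu\|\le A_2^r$ and $|f_\mu-F|\le A_1^{-r}$ on the complex disc $|a|\le2$.*

*Proof.* Let $N$ be a large integer. On polynomials $g=\sum_jg_jt^j$ of degree at most $Nr$, consider the functional
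$$g\mapsto\sum_{j\text{ even},\ 2\le j\le r}g_jF_j/\phi_j.$$
If $|g|\le1$ on $[-1,1]$, then Lemma 8.1(i), rescaled, gives $|g|\le e^r$ on $|t|\le1/N$. So $|g_j|\le(eN)^r$ for $j\le r$. By (11), the functional has norm at most $(5eNA_1)^r$.

By Hahn–Banach, it is represented by a measure $\mu$ of that norm. We may symmetrize $\mu$, because the functional vanishes on odd powers. It also vanishes on constants, so $\mu$ is balanced.

The Taylor series of $f_\mu$ agrees with $F$ through degree $Nr$. On $|a|\le2$, the rest is at most $6(2/\pi)^{Nr}(5eNA_1)^r$. This is at most $A_1^{-r}$ when $N$ is large in terms of $A_1$. ∎

**From measures to instances.** Let $\nu\ne0$ be balanced, supported on $\|z\|_1\le1$, with $\|\nu\|\le1/2$. Put
$$dp(z)=\frac{2}{1+e^{-\langle\mathbf 1,z\rangle}}\,\frac{d|\nu|(z)}{\|\nu\|},\qquad q=p+\nu.\tag{12}$$
Then $p$ is the law of $z=yx$ when $x\sim|\nu|/\|\nu\|$ and $y$ follows the logistic model with weights $\mathbf 1$. The instance is therefore trained. The first factor in (12) exceeds $1/2$, so $p\ge|\nu|$ and $q$ is a probability measure. We realize $q$ by drawing a fair label $y$ and setting $x=yz$.

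### 8.5 Proofs for Section 5 and the Lower Bounds

**Proof of Proposition 5.1.** Take $z=(t/K)\mathbf 1$ with $t\in[-1,1]$, and $P=\mathbf 1\mathbf 1^{\mathsf T}/K$. Then $\Gamma(v)=f_\nu(a)$, where $a$ is the mean of $v$. Let
$$\mathcal I(f)=\big(f(1/K),f(2/K),\dots,f(1),f'(1)\big).$$

Every vector in $[-1,1]^{K+1}$ equals $\mathcal I(F)$ for an even $F$ of degree at most $2K+2$, with $F(0)=0$ and coefficient sum at most $C^K$. To see this, first interpolate even data at the nodes $i/K$, $|i|\le K$. Each Lagrange polynomial has coefficient sum at most $4^KK^{2K}/(K!)^2\le(2e)^{2K}$. Then correct the derivative with a multiple of $a^2\prod_{i=1}^K(a^2-i^2/K^2)$. This polynomial has coefficient sum at most $2^K$, and its derivative at $1$ is at least $K!/K^K\ge e^{-K}$.

By Lemma 8.3 and Cauchy's estimate, every such vector is within $1/2$ in sup norm of some $\mathcal I(f_\mu)$ with $\|\mu\|\le C^K$. Repeating on the residual and summing a geometric series gives a balanced $\mu$ with
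$$\mathcal I(f_\mu)=(0,\dots,0,1),\qquad\|\mu\|\le2C^K.$$

Use (12) with $\nu=\kappa\mu$, where $\kappa=1/(2\|\mu\|)$. The shift is silent. As a function of $a$, the risk $R_q$ has slope $\kappa\le1$ at $a=1$ and second derivative at most $1/4$. Moving to $a=1-\kappa$ gains at least $\kappa^2/2\ge e^{-CK}$.

For the second claim, choose a nonzero signed measure $\mu_0$ on the $K+2$ points $i/(K+1)$, $0\le i\le K+1$, that solves the $K+1$ equations
$$\int\phi(at)\,d\mu_0(t)=0\qquad(a=0,1/K,\dots,1).$$
The equation at $a=0$ gives total mass zero. Normalize so that $\|\mu_0\|=1/2$, and let $\nu$ be its symmetrization. The shift (12) is silent, and the two laws of $|t|$ differ by $\mu_0$. Any coupling moves mass at least $1/4$ through distance at least $1/(K+1)$. ∎

**Proof of Proposition 5.2.** With $T_n$ the Chebyshev polynomial, set
$$U(a)=\frac{1-T_n(a)^2}{1-a^2}\prod_{i=1}^j\frac{a^2-(1-i/d)^2}{a^2-\cos^2(i\pi/n)}.$$
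Since $j\le n/10$, the numbers $\pm\cos(i\pi/n)$ are distinct zeros of the first factor. So $U$ is an even polynomial of degree $2n-2$. It has leading coefficient $4^{n-1}$ and all its roots in $[-1,1]$, which bounds its coefficient sum by $16^n$.

For $1\le i\le j$,
$$1-(1-i/d)^2\ge\frac id\ge\frac{10ij}{n^2}>\frac ji\sin^2(i\pi/n).$$
Hence $U(1)\ge n^2j^j/j!\ge n^22^{j-1}$. The same inequality shows that each factor in the product lies in $[0,1]$ when $0\le a\le1-j/d$. At all remaining grid points, $(1-a^2)U(a)=0$. ∎

**Proof of Proposition 5.3.** Apply Lemma 8.3 to $F(a)=\int_0^atU(t)\,dt$, with $r=2n$ and $A_1=4$. This gives $\mu$ with $\|\mu\|\le A_2^{2n}$ and, by Cauchy's estimate, $|f_\mu'(a)-aU(a)|\le1$ on $[0,1]$.

Let $\mu_\pm$ be the image of $\mu$ under
$$t\mapsto z=\frac td\big((1\pm\varepsilon)\mathbf 1_K,\ (1\mp\varepsilon)\mathbf 1_K\big).$$
These vectors are constant on two blocks of size $K$, so they lie in a subspace with leverage $1/K$. Use (12) with $\nu=\varepsilon(\mu_+-\mu_-)$, whose norm is at most $1/2$.

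Put $a=\frac1d\sum_kv_k$ and $a'=\frac1d\big(\sum_{k\le K}v_k-\sum_{k>K}v_k\big)$. Then
$$\Gamma(v)=\varepsilon\big[f_\mu(a+\varepsilon a')-f_\mu(a-\varepsilon a')\big].$$
Since $|f_\mu''|\le\|\mu\|/4$ on $\mathbb R$, we have
$$|\Gamma(v)-2\varepsilon^2a'f_\mu'(a)|\le\varepsilon^2\qquad(|a'|\le1).$$

At a mask, $a$ is a grid point and $|a'|\le1-a$. Thus $|a'f_\mu'(a)|\le2$, and $|\Gamma|\le5\varepsilon^2$.

At $v^*=(0,2\cdot\mathbf 1_K)$ we have $a=1$ and $a'=-1$, so $\Gamma(v^*)\le\varepsilon^2(3-2U(1))$. Also $\Gamma(\mathbf 1)=0$. Finally, $R_p(v^*)-R_p(\mathbf 1)\le\varepsilon^2/8$, because $\nabla R_p(\mathbf 1)=0$ and $|\langle v^*-\mathbf 1,z\rangle|\le\varepsilon$. The gain is therefore at least $\varepsilon^2(2U(1)-4)\ge\varepsilon^2n^22^{j-1}$. ∎

**Proof of the lower bounds in Theorem 4.2.** It suffices to obtain each summand separately.

For $c\sigma^2$, take Proposition 5.1 with $K=1$ and mix both laws with mass $1-\sigma^2$ at $z=0$. The instance remains trained and silent, and it is $(\delta,\sigma)$-redundant with $P=0$. Its gain is multiplied by $\sigma^2$.

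For the other summands, let $K=\lceil1/\delta\rceil\le2/\delta$. Proposition 5.1 gives (a).

For (b), apply Proposition 5.3 with $\varepsilon=\sqrt{\eta/5}$ and $n=\lfloor c\lambda\rfloor$, where $c$ is small. Its hypotheses hold once $\lambda$ exceeds an absolute constant, and $j\ge n^2\delta/40-1$. For smaller $\lambda$, take $n=3$ and a sufficiently small constant $\varepsilon$. In both cases $n\le d$ follows from $1\le\lambda\le c_0/\delta$. ∎

### 8.6 Proof of Theorem 4.3

We may assume that $\delta$ is small. Take $Q$ and $r$ from Section 8.3 with $\lambda=c_0/\delta$. Since $\sigma=0$, we have $Q(v)=Q(Pv)$. Theorem 4.1, (5) and (10) give
$$|\partial_u^jQ(0)|\le C\delta^{-j}e^{-c_0/(2\delta)}\qquad(j\ge0).$$
Summing the Taylor series gives $|Q(\theta u)|\le Ce^{-c_0/(4\delta)}$ for complex $|\theta|\le c_0/4$. For these $\theta$, the point $\theta\langle u,z\rangle$ lies in $\mathcal E_{2b}$. By (5), the same bound holds for $\Gamma(\theta u)$. Cauchy's estimate and (11) now give
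$$\big|\mathbb E_q\langle u,z\rangle^j-\mathbb E_p\langle u,z\rangle^j\big|\le C^je^{-c_0/(4\delta)}\qquad(j\ge2\text{ even}).$$

We finish with the standard passage from moments to Wasserstein distance, as in [14]. Let $g$ be 1-Lipschitz with $g(0)=0$. By Jackson's theorem, $g(|t|)$ is within $C/n$ on $[-B,B]$ of an even polynomial of degree at most $n$. That polynomial has coefficient sum at most $C^n$, by Lemma 8.1(i) and Cauchy's estimate. The two expectations of $g(|\langle u,z\rangle|)$ therefore differ by at most
$$C/n+C^ne^{-c_0/(4\delta)}.$$
Taking $n=\lfloor c/\delta\rfloor$ with $c$ small gives $C\delta$. Optimality follows from Proposition 5.1. ∎

### 8.7 Proof of Corollary 6.1

Let $\chi$ map the unit disc conformally onto the $\gamma/4$-neighbourhood of $[0,1]$, with $\chi(0)=0$. Put $\zeta_0=\chi^{-1}(1)$. For $v$ within $\gamma/2$ of $[0,1]^d$, the function $\zeta\mapsto\Gamma(\chi(\zeta)v)$ is holomorphic and bounded by $2$ on the disc.

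Let $Q(v)$ be its degree-$r$ Taylor polynomial evaluated at $\zeta_0$. Then $|Q-\Gamma|\le Ce^{-cr}$ on this neighbourhood. Cauchy's estimate gives the same bound for $\|\nabla Q(\mathbf 1)-\nabla\Gamma(\mathbf 1)\|_1$.

The function $Q$ is a linear combination of the homogeneous Taylor terms of $\Gamma$ at $0$ of degree at most $r$. Let $P$ project onto the given subspace. Since $\Gamma$ is constant along $\ker P$, so is each term, and hence $Q(v)=Q(Pv)$. Theorem 4.1, applied to $Q-\Gamma(0)$, gives (9) at $S=[d]$ with $\sigma=0$ and constants depending on $\gamma$. Choose $r$ as in Section 8.3. ∎
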